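# Hear Both Sides: Wisdom of Crowds with Equal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ jurors who each draw $k$ of $m$ evidence items uniformly at random, decide between two alternatives by counting the items they know, and disclose only evidence for their current opinion. Bauer and Haret showed that such a jury can be almost certainly wrong when dissenters do the talking. We change the rule of order: in each round, one supporter of each side discloses one randomly chosen item. For every finite jury, the verdict is then at least as accurate as any neutral voting rule applied to the jurors' evidence counts. If speakers are called by seniority, an extra juror never hurts. For close questions and $\log^2m\le k\le m/\log^8m$ we find the exact limiting accuracy. It has a phase transition at $nk=m$, and $0.31\,m/k$ extra jurors make up the whole gap to full pooling of the evidence. Finally, for every margin and every $k\le m/2$, a jury of size $O((m/k)\log m+\log^7m)$ errs with probability at most $1/m$. When the margin is one item, majority voting needs $\Omega(m^2/k)$ jurors.

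## 1 Introduction

Juries and committees talk before they vote, presumably because talking helps. This is surprisingly hard to prove. People argue for what they already believe, their information overlaps, and a group can reach agreement while decisive facts remain unspoken [15].

Bauer and Haret [2] capture these features in a simple model. Agents sample from a common pool of evidence, and those who disagree with the majority disclose everything they have for their own side. As the group grows, this *dissent rule* ends at the better alternative if samples are large, and at the worse one if they are small. Under their unbiased sampling, however, the vote taken *before* any discussion is already correct in the limit. So their main question remains open: does deliberation make the group wiser than it would have been in silence?

We show that it does, with the same agents, provided that the two sides get equal time.

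***Contributions.*** Under the *equal-time rule*, a chair calls on one supporter of each alternative, each discloses one supporting item, and this is repeated until one side has no supporters left. For uniform sampling we prove three results.

1. **A jury theorem for every finite jury** (Theorem 1). The verdict is a maximum-likelihood decision given all the agents' evidence counts throughout the debate. It is therefore at least as accurate as majority voting or confidence-weighted voting, for all parameter values. If speakers are called by seniority, accuracy is nondecreasing in $n$.

2. **The exact gain** (Theorem 2). Let $\lambda=nk/m$ be fixed, let the margin of evidence be of order $\sqrt m$, and let $\log^2m\le k\le m/\log^8m$. In the limit, the squared signal-to-noise ratio of majority voting is proportional to $2\lambda/\pi$. For equal time with seniority it is $\max\{\lambda,2e^{\lambda-1}-1\}$, and no other chair does better. Full pooling gives $e^\lambda-1$.

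3. **The size of a reliable jury** (Theorem 3). For every margin and $k\le m/2$, equal time with seniority needs only $O((m/k)\log m+\log^7m)$ agents to reach error $1/m$. For a one-item margin, even full pooling needs $\Omega((m/k)\log m)$.

We also show that, for a fixed pool, large juries are right under any sampling bias with full support.

***Related Literature.*** The agents and the sampling model are those of [2], which builds on the simultaneous and sequential protocols of Chingoma and Haret [4]. The guarantees in [4] require restrictions on how evidence is distributed. Dietrich and Spiekermann [5] prove pre- and post-deliberation jury theorems, and find that deliberation can lower competence by overcounting widespread evidence. Ding and Pivato [6] give conditions under which persuasion among Bayesian agents helps, and Mossel and Tamuz [13] study Bayesian agents who vote repeatedly. In a recent model of social influence, communication moves majority accuracy towards one half [3]. We know of no earlier analogue of the finite Condorcet Jury Theorem [9] that ranks deliberation above voting, at all parameter values, for one-sided agents with overlapping evidence.

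Two ideas are borrowed. Alternating the floor between the sides is standard parliamentary practice [14]. Cancelling opposing tokens in pairs underlies exact-majority algorithms [1, 7], and our rule reduces to such cancellation when no two agents share an item. The difficulty here is the overlap. The threshold $\lambda=1$ is of the branching kind familiar from the exploration of random graphs [12].

***Outline.*** Section 2 defines the rule. Section 3 gives the finite jury theorem, Section 4 measures the gain, and Section 5 treats biased sampling. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Model

Agents $N=\{1,\dots,n\}$ choose between $a$ and $b$. Of the $m$ evidence items, $\ell$ support $a$ and $h=m-\ell$ support $b$. The *margin* $\Delta=\ell-h$ is positive, so $a$ is correct. Each agent $i$ independently draws a uniformly random set $E_i$ of $k\ge1$ items. We write $q=k/m$ and call $\lambda=nq$ the *coverage*. It is the average number of agents who hold a given item.

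An agent knows their own draw and everything that has been disclosed. They vote for the alternative with more known items, and are indifferent in case of a tie.

**The equal-time rule.** If there are both $a$-voters and $b$-voters, a *chair* names one of each. Each speaker discloses one item, chosen uniformly from their undisclosed items that support their vote. Otherwise deliberation terminates. The *verdict* is the alternative that still has voters, or a tie if everyone is indifferent. We write $\tau$ for the number of rounds.

After $t$ rounds, $t$ items of each kind are public. The undisclosed pool has $m_t=m-2t$ items, of which $\ell_t=\ell-t$ support $a$ and $h_t=h-t$ support $b$. Let $\alpha_i^t$ and $\beta_i^t$ count the undisclosed items of agent $i$ for $a$ and $b$. The public items cancel, so $i$ votes according to the sign of
$$X_i^t=\alpha_i^t-\beta_i^t .$$
In particular, a voter always has something to disclose.

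The *record* $H^t$ lists all these counts, and the names of the speakers, up to time $t$. A chair may use the record and may randomize. We assume that chairs are *neutral*, i.e., they treat $a$ and $b$ symmetrically. The *seniority chair* names the lowest-numbered voter on each side. It needs only the current votes, and knows nothing about $m$, $\ell$ or $k$.

The *accuracy* of a procedure is the probability that it selects $a$, with ties broken by a fair coin. One benchmark is the majority vote at $t=0$. Another is *full pooling*, which selects the alternative with more items in $\bigcup_iE_i$.

**Example 1.** Three agents hold $\{a_1,a_2,a_3\}$, $\{a_4,b_1,b_2\}$ and $\{a_5,b_3,b_4\}$. Then $X^0=(3,-1,-1)$, and the majority is wrong. Agents 1 and 2 speak, giving $X^1=(2,0,-1)$. Agents 1 and 3 speak next, giving $X^2=(1,0,0)$. The verdict is $a$.

## 3 A Jury Theorem for Every Jury

The argument has two steps. We describe how the counts evolve, and then ask what they reveal about the truth. Both lemmas hold more generally when the chair may name any holder of an undisclosed $a$-item and any holder of an undisclosed $b$-item, possibly the same agent.

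***What a round does.*** Define the *loads* of agent $i$ by $x_i^t=\alpha_i^t/\ell_t$ and $y_i^t=\beta_i^t/h_t$.

**Lemma 1.** *Given $H^t$ and the next speakers, $\alpha_i$ drops by one for the $a$-speaker, and drops by one with probability $x_i^t$ for every other agent. The same holds for $\beta_i$, with the $b$-speaker and $y_i^t$. All these events are independent.*

To the listeners, a disclosed item looks like a random item of its kind.

***What the record shows.*** Let $P$ be the law of the process. Let $P'$ be its law in the mirror world, where $a$ has $h$ items and $b$ has $\ell$.

**Lemma 2.** *There is a function $\omega\ge0$ such that every record satisfies*
$$P(H^t)=\omega(H^t)\prod_i\binom{\ell_t}{\alpha_i^t}\binom{h_t}{\beta_i^t},\qquad P'(H^t)=\omega(H^t)\prod_i\binom{h_t}{\alpha_i^t}\binom{\ell_t}{\beta_i^t}.\tag{1}$$

Speakers select their evidence, and this distorts the record. Equal time makes the distortion the same in both worlds, so it cancels from the likelihood ratio. What remains is one factor per agent. For $\alpha\ge\beta$ this factor is
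$$\frac{\binom{\ell_t}{\alpha}\binom{h_t}{\beta}}{\binom{h_t}{\alpha}\binom{\ell_t}{\beta}}=\prod_{j=\beta}^{\alpha-1}\frac{\ell_t-j}{h_t-j}\ \ge 1,\tag{2}$$
with value $+\infty$ if $\alpha>h_t$. Exchanging $\alpha$ and $\beta$ inverts it. So each factor points the way its agent votes, and at termination no two factors point in opposite directions.

**Theorem 1.** *For all $n$, $m$, $k$ and $\ell>m/2$, the following hold.*

*(a) Under any chair, the verdict is a maximum-likelihood decision between $P$ and $P'$ given the final record. It is at least as accurate as every neutral decision rule based on that record.*

*(b) If $n\ge3$, $k$ is odd and $3\le k<2h$, it is strictly more accurate than the initial majority vote.*

*(c) Under the seniority chair, accuracy is nondecreasing in $n$.*

The rules in (a) include the majority vote at any round and the confidence-weighted vote $\operatorname{sign}\sum_iX_i^0$. The agents only count items, yet a Bayesian with a symmetric prior who saw the whole record would never want to overrule them. Parts (a) and (c) also hold, with the same proof, when agents draw different numbers of items.

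## 4 How Much Wiser?

***Critical mass.*** Each speaker spends one unit of conviction $|X_i|$. But a disclosed item is also held by other agents. Any of them who were indifferent now acquire an opinion, because they hear one new item and one they already knew. The debate can thus sustain itself while an undisclosed item has more than one holder on average. That average is about $\lambda-\log(m/m_t)$ at time $t$.

The danger is that one side runs out of supporters by chance. Our main technical result shows that seniority prevents this, since junior agents act as a reserve.

**Proposition 1.** *Fix $\varepsilon\in(0,1)$, let $m$ be sufficiently large, and put $\kappa=\log m$. Suppose that*
$$k\le m/2,\qquad \kappa^7\le n\le m^2,\qquad r\le m,\qquad qr\ge1000\kappa,\qquad \lambda\Delta^2\le\kappa^2r,\tag{3}$$
*and that $(1-\varepsilon)\lambda\ge1+\log(m/r)$. With probability at least $1-m^{-2}$, deliberation under the seniority chair does not terminate at any time $t$ with $m_t\ge r$.*

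***The limiting accuracy.*** We consider margins of order $\sqrt m$, for which accuracy has a nontrivial limit at constant coverage. Let $\Phi$ be the standard normal distribution function, and put
$$I(\lambda)=\begin{cases}\lambda,&\lambda\le1,\\ 2e^{\lambda-1}-1,&\lambda\ge1.\end{cases}$$

**Theorem 2.** *Let $m\to\infty$ with $\log^2m\le k\le m/\log^8m$, $nk/m\to\lambda\in(0,\infty)$ and $\Delta/\sqrt m\to\delta\in(0,\infty)$. The accuracies converge as follows.*

| Procedure | Limiting accuracy |
|---|---|
| Dissent rule of [2] | $1-\Phi\big(\delta\sqrt{2\lambda/\pi}\big)$ |
| Majority vote | $\Phi\big(\delta\sqrt{2\lambda/\pi}\big)$ |
| Equal time, seniority chair | $\Phi\big(\delta\sqrt{I(\lambda)}\big)$ |
| Full pooling | $\Phi\big(\delta\sqrt{e^\lambda-1}\big)$ |

*Under seniority, $\tau/m\to\frac12\max\{0,1-e^{1-\lambda}\}$ in probability. Under any chair, the accuracy of equal time is at most $\Phi(\delta\sqrt{I(\lambda)})+o(1)$.*

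For $\delta=1/2$ and $\lambda=3$, the four limits are about $0.24$, $0.76$, $0.97$ and $0.99$.

Below $\lambda=1$, the debate uses a vanishing share of the evidence and gains only a constant factor over voting. Above $\lambda=1$, its information grows exponentially in the number of agents. Moreover, $I(\lambda+1-\log2)\ge e^\lambda-1$ and $1-\log 2<0.31$. So, in the limit, $0.31\,m/k$ extra agents compensate for all the evidence that is never shared.

***How many jurors?*** The next result covers all margins, and all sample sizes for which [2] proves that the dissent rule fails.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $m\ge2$, $\ell>m/2$ and $k\le m/2$, equal time with the seniority chair has accuracy at least $1-1/m$ whenever*
$$n\ge C\Big(\frac mk\log m+\log^7m\Big).$$
*If $\Delta=1$, full pooling needs $n\ge\frac m{2k}\log\frac m2$ to reach this accuracy, and majority voting needs $n=\Omega(m^2/k)$ even to reach accuracy $2/3$.*

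For $\Delta=1$ and $k\le m/\log^6m$, equal time thus matches full pooling up to a constant factor in jury size. For $k$ proportional to $m$, it reduces the jury from linear to polylogarithmic size.

## 5 Biased Sampling

Bauer and Haret also simulate juries in which one side's evidence is more salient. They find that accuracy under the dissent rule rises and falls sharply with the bias. Under equal time, a large enough jury overcomes any fixed bias.

**Proposition 2.** *Suppose that agents draw independently, and that each agent draws each $k$-set with probability at least $p_{\min}>0$. Under any chair, and however speakers choose among their supporting items, the verdict is $a$ with probability at least $1-2^m(1-p_{\min})^n$.*

This covers the salience model of [2] for every $k$ and every salience factor in $(0,1)$. Individual competence is not needed. The initial majority may be wrong with probability tending to one while the verdict is right with probability tending to one.

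## 6 Discussion

In this model, the rule of order decides whether deliberation helps. In the regime of Theorem 2, letting dissenters speak at length reverses the vote and does worse than a coin. Giving the same agents equal time brings them close to full pooling.

The comparison with voting relies on uniform sampling, items of equal weight and non-strategic speakers. Under biased sampling we prove only the large-jury guarantee. The optimality in Theorem 2 is among equal-time chairs, and we do not know whether another rule for these agents can reach $e^\lambda-1$. It would also be useful to know how much of the gain survives when speakers choose their items strategically.

## Appendix

### The finite jury theorem

*Proof (Lemma 1).* We show by induction that, given the record and the disclosed items, the $2n$ undisclosed sets of the agents are independent uniform subsets of the two pools, with the recorded sizes. This holds at $t=0$.

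The $a$-speaker discloses a uniform element $e$ of a uniform subset. So $e$ is uniform in the $a$-pool and independent of the other sets, and the speaker's remaining set is uniform in the reduced pool. Given $e$, every other agent $i$ holds it independently with probability $x_i^t$. Whether or not they do, their remaining set is again uniform. The same applies, independently, to $b$. ∎

*Proof (Lemma 2).* At $t=0$, (1) holds with $\omega=\binom mk^{-n}$. For a pool of size $u$, we have
$$\binom u\alpha\frac\alpha u=\binom{u-1}{\alpha-1},\qquad\binom u\alpha\Big(1-\frac\alpha u\Big)=\binom{u-1}{\alpha},\qquad\binom u\alpha=\frac u\alpha\binom{u-1}{\alpha-1}.$$
By Lemma 1, the first two identities account for the listeners and the third for the speaker. Suppose the speakers at time $t$ are $i$ and $j$. Then (1) is preserved if we multiply $\omega$ by $\ell_th_t/(\alpha_i^t\beta_j^t)$ and by the probability that the chair names $i$ and $j$. Neither factor changes when $\ell$ and $h$ are exchanged. If a count exceeds its pool in one world, it does so at all later times, and both sides of the corresponding formula remain zero. ∎

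*Proof (Theorem 1).* (a) Let $H$ be a final record that is possible in at least one world. If the verdict is $a$, all $X_i\ge0$ and some $X_i>0$, so (1) and (2) give $P(H)>P'(H)$. The reverse holds for verdict $b$, and $P(H)=P'(H)$ for a tie.

Let a neutral rule select $a$ with probability $d(H)$. By neutrality, its accuracy is
$$\tfrac12\sum_H\big[d(H)P(H)+(1-d(H))P'(H)\big].$$
The verdict maximizes every term.

(b) It suffices to find a record with $P(H)>0$, initial majority $b$ and verdict $a$, since the majority then loses strictly in that term. Let agent 1 have $X_1^0=3$, and let all other agents hold one common set with $X_i^0=-1$. This is possible because $3\le k\le2h-1$ and $\ell\ge h+1$. With positive probability, agent 1 discloses an item that the others lack. The $b$-speaker discloses an item that they all hold. They all become indifferent, and the verdict is $a$.

(c) As long as the first $n$ of $n+1$ agents include voters on both sides, seniority picks both speakers from among them. So the verdict of the first $n$ agents, deliberating alone, is a neutral function of the record of all $n+1$. Apply (a). ∎

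### Estimates for Section 4

Here we assume (3), take $m$ large, and consider only times with $m_t\ge r$. Speakers may be named in any way allowed in Lemma 1. The letters $c,C$ denote positive constants, and a set of agents as a subscript denotes a sum, as in $x_J=\sum_{i\in J}x_i$. From (3),
$$\Delta=o(r),\qquad \ell_t,h_t=(1+o(1))\,m_t/2,\qquad q\Delta\le\sqrt k .$$

We use two standard tools. First, the Chernoff, Hoeffding and Bernstein bounds remain valid for sampling without replacement [11]. Second, Freedman's inequality [8] implies that a martingale with steps at most $G$ and total conditional variance at most $V$ stays within
$$C\big(\sqrt{V\kappa}+G\kappa\big)$$
of its starting point, except with probability $m^{-10}$. By Lemma 1, we may treat each agent's update in each round as a separate step. We use $O(m^4)$ such bounds, for fixed sets of agents and fixed time intervals, and assume below that they all hold. The total failure probability is below $m^{-2}$.

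***Loads.*** Put $\rho=5q/4\le5/8$. A monotone coupling bounds $\alpha_i^t$ by the value it would have if $i$ never spoke. That value is hypergeometric with mean $q\ell_t$. The same holds for $\beta_i^t$, with mean $qh_t$. Since $qr\ge1000\kappa$, Chernoff's bound gives
$$x_i^t,\ y_i^t\le\rho\qquad\text{for all }i,t.\tag{4}$$
We freeze all processes at the first violation of (4), so that the variance bounds below are deterministic.

For a listener, $x_i$ has a martingale increment of size $O(1/\ell_t)$ and variance $O(q/\ell_t^2)$. For the $a$-speaker, it falls by $(1-x_i)/(\ell_t-1)$. Hence, for a fixed set $J$ with $|J|\to\infty$,
$$x_J^t=(1+o(1))|J|q-\sum_{s<t}d_s.\tag{5}$$
Here $d_s\in[(1-\rho)/\ell_s,\,1/\ell_s]$ if the $a$-speaker at time $s$ is in $J$, and $d_s=0$ otherwise. Indeed, the initial and martingale errors are $O(\sqrt{|J|q\kappa/r}+\kappa/r)=o(|J|q)$. The same holds for $y_J$, with $h_s$ in place of $\ell_s$.

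***Scores.*** We rescale $X_i$ so that the effects of the two speakers cancel exactly. Put
$$g(u,\alpha)=\sum_{j=0}^{\alpha-1}\frac1{u-j},\qquad Z_i^t=g(\ell_t,\alpha_i^t)-g(\ell_t,\beta_i^t).$$
Then $Z_i$ has the sign of $X_i$, and $|X_i|\le\ell_t|Z_i|\le|X_i|/(1-\rho)$.

When $u$ drops by one, $g$ changes by $-1/u$ if $\alpha$ drops too, and by $-1/u+1/(u-\alpha)$ otherwise. Let $\xi_i$ and $\eta_i$ indicate drops in $\alpha_i$ and $\beta_i$. The increment of $Z_i$ is then the sum of three parts:

- a *push*, equal to $-1/\ell_t$ for the $a$-speaker and $+1/\ell_t$ for the $b$-speaker;
- a mean-zero *noise*, $\dfrac{x_i-\xi_i}{\ell_t-\alpha_i}-\dfrac{y_i-\eta_i}{\ell_t-\beta_i}$;
- a *drift*, $\dfrac{y_i\Delta}{\ell_t(\ell_t-\beta_i)}$.

The first noise term is omitted for the $a$-speaker. The second noise term and the drift are omitted for the $b$-speaker. By (4), the noise has size $O(1/\ell_t)$ and variance $O(q/\ell_t^2)$, and the drift is $O(q\Delta/\ell_t^2)$. For a non-speaker, the noise has variance at least $cx_i/\ell_t^2$.

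***Initial scores.*** On (4), $Z_i^0=f(X_i^0)$ for an odd function $f$ with $z\le\ell f(z)\le z/(1-\rho)$ for $z\ge0$. Extend $f$ by $f(z)=z/\ell$ where $\max\{\alpha,\beta\}>\rho\ell$. By (2), $P(X_i^0=z)\ge P(X_i^0=-z)$ for $z>0$. Since $\mathbb EX_i^0=q\Delta$, it follows that
$$q\Delta\le\ell\,\mathbb Ef(X_i^0)\le q\Delta/(1-\rho).\tag{6}$$
Also, $X_i^0$ is sub-Gaussian at scale $\sqrt k$ and has variance at least $k/3$, so $\mathbb E|X_i^0|\ge c\sqrt k$. By independence, a fixed set $J$ with $|J|\ge\kappa^2$ satisfies
$$|Z_J^0|\le C\Big(\frac{\lambda\Delta}m+\sqrt{\frac{\lambda\kappa}m}\Big),\qquad\sum_{i\in J}|Z_i^0|\ge c|J|\frac{\sqrt k}m.\tag{7}$$

### The length of the debate

*Proof (Proposition 1).* Constants may depend on $\varepsilon$, and all times are at most $\tau$. Note that $\lambda\ge1$.

Let $J_0$ consist of the first $\lceil(1-\varepsilon/2)n\rceil$ agents. Let $R_1,\dots,R_L$ be the next $L=\lceil\kappa\rceil$ consecutive blocks of $w=\lfloor\varepsilon n/(3L)\rfloor$ agents. Put
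$$J_j=J_0\cup R_1\cup\dots\cup R_j,\qquad K=\kappa^2\sqrt\lambda,\qquad M=\kappa^3\sqrt n .$$
Since $n\ge\kappa^7$, we have $M=o(n)$ and $\kappa^2\sqrt n=o(w)$.

Call a time *$a$-idle* for $J_j$ if $J_j$ has no $a$-voter, and define *$b$-idle* likewise. We prove by induction that
$$|Z_{J_j}^t|\ge2^jM/\ell_t\quad\text{at every idle time }t\text{ for }J_j.\tag{$S_j$}$$
For $j=L$ this will be too large to be possible, so that $J_L$ is never idle.

**Step 1: the base case.** Let $Y^t=\sum_{i\in J_0}|X_i^t|$. We show that $Y^t\ge M$ at all times. This gives $(S_0)$, and shows that no time is both $a$-idle and $b$-idle for any $J_j$.

In one round, a speaker's $|X_i|$ falls by at most 1. Any other voter's $|X_i|$ falls in expectation by at most $|x_i-y_i|\le\rho$. An indifferent agent gains $x_i(1-y_i)+y_i(1-x_i)\ge(1-\rho)(x_i+y_i)$ in expectation. There are at most $Y^t$ voters in $J_0$, so
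$$\mathbb E[Y^{t+1}\mid H^t]\ge(1-\rho)Y^t-2+(1-\rho)\sum_{i\in J_0:\,X_i^t=0}(x_i^t+y_i^t).\tag{8}$$
By (5) and the hypothesis on $\lambda$, both $x_{J_0}$ and $y_{J_0}$ are at least $1+\varepsilon\lambda/3$. We also have $\rho M=o(\lambda)$. So whenever $Y^t<8M$, the expected increment of $Y$ is at least
$$2(1-\rho)(1+\varepsilon\lambda/3)-2-o(\lambda)\ge\varepsilon\lambda/5 .$$
Over any $d$ consecutive rounds, the martingale part of $Y$ is $O(\sqrt{\lambda d\kappa}+\kappa)$.

By (7), $Y^0\ge8M$. Suppose $Y^t<M$, and let $s<t$ be the last time with $Y^s\ge8M$. Then (8) gives $Y^{s+1}\ge3M-o(M)\ge2M$. With $d=t-s-1$, we get
$$Y^t\ge2M+\varepsilon\lambda d/5-C(\sqrt{\lambda d\kappa}+\kappa)\ge2M-O(\kappa)>M,$$
a contradiction.

**Step 2: idle times are limited by noise.** For $-1\le t'<t$ put
$$\theta=\theta(t',t)=\frac1{\ell_t}-\frac1{\ell_{t'}},\qquad\text{with the convention }\frac1{\ell_{-1}}=0.$$
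Then $1/(2\ell_t^2)\le\theta\le1/\ell_t\le2/r$. For $t'\ge0$, the sum $\sum_{t'\le s<t}\ell_s^{-2}$ lies between $\theta/2$ and $\theta$.

Between times $t'$ and $t$, the total noise of $J_j$ is $O(\sqrt{\lambda\theta\kappa}+\kappa/\ell_t)$. Its total drift is $O(\lambda\Delta\theta)=O(\kappa\sqrt{\lambda\theta})$, by (3). Both are $o(K\sqrt\theta)$. If $t'=-1$, so is $Z_{J_j}^0$, by (7).

Assume $(S_j)$. Let $t$ be $a$-idle for $J_j$, and let $t'$ be the last $b$-idle time before $t$, or $-1$ if there is none. Let $W$ be the sum of $1/\ell_s$ over the idle times $s\in[t',t]$ for $J_j$.

By seniority, the total push on $Z_{J_j}$ is $+1/\ell_s$ at an $a$-idle time, $-1/\ell_s$ at a $b$-idle time, and zero otherwise. So all pushes after $t'$ are upward. Nevertheless $Z_{J_j}^t\le-2^jM/\ell_t$, while $Z_{J_j}^{t'}\ge0$ if $t'\ge0$. The noise, the drift and (for $t'=-1$) the initial score must account for this. The endpoints contribute only $O(1/\ell_t)=o(K\sqrt\theta)$. Hence
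$$W+2^jM/\ell_t\le K\sqrt\theta.\tag{9}$$
The same holds with $a$ and $b$ exchanged.

**Step 3: the reserves keep their load.** Divide the idle times for $J_0$ into maximal runs of the same type. Apply (9) with $j=0$ at the last time $t$ of each run. Since $K\sqrt\theta\ge M/\ell_t$,
$$W\le K\sqrt\theta\le K^2\theta\ell_t/M .$$
Here $\theta\ell_t=1$ for the first run, and $\theta\ell_t\le\log(\ell_{t'}/\ell_t)$ for the later ones. The logarithms telescope. So the sum of $1/\ell_s$ over all idle times for $J_0$ is at most
$$K^2(1+\kappa)/M=O(\kappa^2\lambda/\sqrt n)=o(wq).$$
Agents outside $J_0$ speak only at these times. By (5), $x_{R_j}^t\ge wq/2$ for all $j$ and $t$.

**Step 4: the induction.** Assume $(S_j)$, and let $t$ be idle for $J_{j+1}$. Then $t$ is idle for $J_j$. Take $t'$, $\theta$ and $W$ as in Step 2, and put $R=R_{j+1}$ and $\sigma=\sqrt{q\theta}$. We have $K\sqrt\theta=\kappa^2\sqrt n\,\sigma=o(w\sigma)$. So (9) gives
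$$W=o(w\sigma),\qquad\sigma\ge\kappa/\ell_t .$$
We claim that
$$\sum_{i\in R}|Z_i^t|\ge cw\sigma.\tag{10}$$
No two agents of $J_{j+1}$ have opposite signs at time $t$. So (10) and (9) give $|Z_{J_{j+1}}^t|\ge2K\sqrt\theta\ge2^{j+1}M/\ell_t$, which is $(S_{j+1})$.

To prove (10), let $\psi$ be either $|z|$ or $\sqrt{z^2+\sigma^2}-\sigma$. Both functions are convex and 1-Lipschitz, and satisfy $0\le\psi(z)\le|z|$. Put $\Psi^s=\sum_{i\in R}\psi(Z_i^s)$ and $t_0=\max\{t',0\}$. Let $\Gamma^s$ be the conditional expected change in $\Psi$ caused by the noise alone at time $s$. By convexity, each agent's contribution to $\Gamma^s$ is nonnegative. For $t_0\le s\le t$,
$$\Psi^t\ge\Psi^s+\sum_{s\le s'<t}\Gamma^{s'}-o(w\sigma).\tag{11}$$
The error term has three sources:

- The pushes on $R$ total at most $W$, since its members speak only when $J_j$ is idle.
- The drifts total $O(wq\Delta\theta)=O(w\sigma\kappa/\sqrt n)$, by (3).
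- The martingale part has variance $O(w\sigma^2)$ and steps $O(\sigma/\kappa)$, so it is $O(\sigma\sqrt{w\kappa})$.

Suppose first that $t'=-1$ and $\ell_t>\ell/2$. Then $\sigma=O(\sqrt k/m)$. So (10) follows from (7) and (11), with $\psi(z)=|z|$ and $s=0$.

In all other cases $\theta(t_0,t)\ge\theta/2$, and we take $\psi(z)=\sqrt{z^2+\sigma^2}-\sigma$. If $\Psi^s\ge w\sigma/50$ for some $s\in[t_0,t]$, then (11) gives (10).

Otherwise, at each such time at most $w/20$ members of $R$ have $|Z_i^s|>\sigma$, since each of them contributes at least $0.4\sigma$ to $\Psi^s$. Discard these members and the speakers. By Step 3 and (4), the rest have total $a$-load at least $wq/3$. Their noises have size $o(\sigma)$, and $\psi''\ge1/(12\sigma)$ on $[-2\sigma,2\sigma]$. Therefore
$$\Gamma^s\ge\frac{cwq}{\sigma\ell_s^2}.$$
Summing over $t_0\le s<t$ gives at least $c'wq\theta/\sigma=c'w\sigma$. Again (11) gives (10).

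**Step 5: conclusion.** We now have $(S_L)$. If some time $t$ were idle for $J_L$, then (9) and $\theta\le1/\ell_t$ would give $2^LM\le K\sqrt m$. This is false, since $K\le M$ and $2^L>\sqrt m$. So both sides have voters at every time considered. ∎

### Accuracy and jury size

*Proof (Theorem 2).* Fix any chair. We extend the process beyond $\tau$ by calling on the most senior holder of an undisclosed item of each kind, regardless of opinions, as long as such holders exist. Lemmas 1 and 2 apply to the extended process.

Fix $\gamma\in(0,1]$ with $\lambda+\log\gamma>0$, and put $t_\gamma=\lfloor(1-\gamma)m/2\rfloor$. Condition (3) holds with $r=\gamma m$, and now $\rho=o(1)$. By (5), with probability tending to one,
$$x_N^t,\ y_N^t=\lambda+\log(m_t/m)+o(1)\qquad\text{uniformly for }t\le t_\gamma.\tag{12}$$
In particular, the extended process does not run out of speakers by time $t_\gamma$.

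**The total score.** The variables $f(X_i^0)$ are independent and sub-Gaussian at scale $\sqrt k/m$. They have variance $(1+o(1))k/\ell^2$ and, by (6), mean $(1+o(1))q\Delta/\ell$. So $\frac{\sqrt m}2Z_N^0$ is asymptotically normal with mean $\delta\lambda$ and variance $\lambda$.

In each round, the two pushes on $Z_N$ cancel. Its drift is $(1+o(1))\Delta y_N^t/\ell_t^2$, and its noise has variance $(1+o(1))(x_N^t+y_N^t)/\ell_t^2$. By (12),
$$\frac m2\sum_{t<t_\gamma}\frac{x_N^t}{\ell_t^2}\to\int_\gamma^1\frac{\lambda+\log z}{z^2}\,dz,$$
and likewise for $y_N$.

A martingale array is asymptotically normal if it satisfies the conditional Lindeberg condition and its total conditional variance converges in probability to a constant [10, Corollary 3.1]. We apply this to the centered initial scores followed by the individual noises, which have size $O(1/m)$. We obtain
$$\frac{\sqrt m}2Z_N^{t_\gamma}\Rightarrow\mathcal N\big(\delta F(\gamma),F(\gamma)\big),\tag{13}$$
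where
$$F(\gamma)=\lambda+\int_\gamma^1\frac{\lambda+\log z}{z^2}\,dz=\frac{1+\lambda+\log\gamma}\gamma-1.$$
Put $\gamma_*=\min\{1,e^{1-\lambda}\}$. Then $F(\gamma_*)=I(\lambda)$.

**Lower bound for seniority.** If $\lambda>1$ and $\gamma_*<\gamma<1$, Proposition 1 gives $\tau>t_\gamma$ with probability tending to one. The sign of $Z_N$ at time $\min\{\tau,t_\gamma\}$ is a neutral rule. By Theorem 1(a) and (13), the accuracy is at least $\Phi(\delta\sqrt{F(\gamma)})-o(1)$. Now let $\gamma\downarrow\gamma_*$. If $\lambda\le1$, use $\gamma=1$.

**No chair lasts longer.** Fix $e^{-\lambda}<\gamma<\gamma'<\gamma_*$. In this paragraph we stop the process at $\tau$, or when (4) or (12) fails. A speaker's $X_i^2$ does not increase. For a listener, $y_i-x_i=(y_i\Delta-X_i)/\ell_t$, so the expected increase in $X_i^2$ is at most
$$2X_i(y_i-x_i)+x_i+y_i\le\frac{\rho^2\Delta^2}{2\ell_t}+2\rho=O(q).$$
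Thus $\mathbb EX_i^2=O(k)$ at time $t_{\gamma'}$. At that time $\sum_i|X_i|$ therefore has expectation $O(n\sqrt k)=o(m)$.

Between $t_{\gamma'}$ and $t_\gamma$, each round changes this sum in expectation by at most $-2+x_N+y_N$. By (12), this is below a negative constant. The sum is nonnegative, so the expected number of such rounds is $o(m)$. Hence $\tau<t_\gamma$ with probability tending to one. Together with the previous paragraph, this gives the limit of $\tau/m$.

**No chair is more accurate.** With probability tending to one, the verdict is determined by the extended record at time $t=t_\gamma$. Its accuracy therefore exceeds that of the maximum-likelihood decision on this record by at most $o(1)$.

By (2), the log-likelihood ratio is obtained from $Z_N^t$ by replacing each term $1/z$, where $z=\ell_t-j$, with $-\log(1-\Delta/z)$. The function $\varphi(z)=-z\log(1-\Delta/z)$ has derivative $O(\Delta^2/m^2)=O(1/m)$ on $[(1-\rho)\ell_t,\ell_t]$. So each new term equals $\varphi(\ell_t)/z+O(q/m)$. There are at most $nk=O(m)$ terms, so the log-likelihood ratio is
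$$\varphi(\ell_t)Z_N^t+O(q),\qquad\text{where }\varphi(\ell_t)\sim\delta\sqrt m .$$
By (13), it is positive with probability tending to $\Phi(\delta\sqrt{F(\gamma)})$. Now let $\gamma\uparrow\gamma_*$.

**Majority voting.** Let $p_a$ and $p_b$ be the probabilities that an agent initially votes for $a$ and for $b$. The variable $X_i^0/\sqrt k$ is asymptotically standard normal and has bounded moments, so $p_a+p_b\to1$. By (2),
$$\frac{P(X_i^0=z)}{P(X_i^0=-z)}=\exp\big((2+o(1))z\Delta/m\big)$$
uniformly over the possible values $z>0$. Hence
$$p_a-p_b=\mathbb E\tanh\big((1+o(1))|X_i^0|\Delta/m\big)\sim\sqrt{2k/\pi}\,\Delta/m .$$
So $\sqrt n(p_a-p_b)\to\delta\sqrt{2\lambda/\pi}$, and the central limit theorem gives the stated limit. The probability of a tied vote tends to zero.

**The dissent rule.** With probability tending to one, there are at least three dissenters. By Chernoff's bound, with probability tending to one, no two agents share more than $k/10$ items. Each dissenter holds more than $k/2$ items for their side, so together they disclose more than $k$. Every agent then votes for that side, and deliberation ends with the initial majority reversed.

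**Full pooling.** By Chebyshev's inequality, $|\bigcup_iE_i|/m\to1-e^{-\lambda}$ in probability. Given its size, the union is a uniform subset of the pool. Its surplus of $a$-items is thus asymptotically normal, with mean $(1-e^{-\lambda})\Delta$ and variance $me^{-\lambda}(1-e^{-\lambda})$. The ratio of the mean to the standard deviation tends to $\delta\sqrt{e^\lambda-1}$. ∎

*Proof (Theorem 3).* Call a set $U$ of items *admissible* if it has exactly $\Delta$ more $a$-items than $b$-items. The undisclosed pool is always admissible. Let $X_i(U)$ be the surplus of $a$-items in $E_i\cap U$. We first show that every fixed admissible $U$ satisfies
$$P\big(X_i(U)>0\big)\ge\tfrac18\min\{1,q|U|\}.\tag{14}$$

The set $E_i$ meets $U$ with probability at least $1-(1-q)^{|U|}\ge\frac12\min\{1,q|U|\}$. Condition on the size of a nonempty intersection. By (2), a positive surplus is at least as likely as a negative one. Suppose the size is $2j$ and surplus $0$ is possible. If $U$ has $\ell'$ items for $a$ and $h'$ for $b$, then the probability of surplus $2$ divided by that of surplus $0$ is
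$$\frac{j(\ell'-j)}{(j+1)(h'-j+1)}\ge\frac12 .$$
So the surplus is positive with conditional probability at least $1/4$, which proves (14).

**Upper bound.** By Proposition 2, we can choose $C$ to cover any bounded range of $m$, so let $m$ be large. Put
$$n'=\lceil16000\,\kappa/q+\kappa^7\rceil,\qquad\lambda'=n'q,\qquad r=\max\{1000\kappa/q,\ \lambda'\Delta^2/\kappa^2\}.$$
By Theorem 1(c), it suffices to treat a jury of $n'$ seniors followed by $n'$ juniors.

Let $t_*\ge0$ be the first time with $m_t<r$. If $r>m$, then $t_*=0$. Otherwise, apply Proposition 1 with $\varepsilon=1/2$ to the seniors. In either case, with probability at least $1-m^{-2}$, the debate reaches time $t_*$ with only seniors speaking. This event and the undisclosed pool $U$ at time $t_*$ are independent of the juniors' draws. Condition on them, and note that $|U|<r$.

Suppose that $r=\lambda'\Delta^2/\kappa^2$. The sum of $X_i(U)$ over the juniors has mean $\lambda'\Delta$. By Bernstein's inequality, it is nonpositive with probability at most
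$$\exp\Big(-\frac{(\lambda'\Delta)^2}{2\lambda'r+\frac43\lambda'\Delta}\Big)\le m^{-2}.$$
The sign of the juniors' total $X_i$ at time $\min\{\tau,t_*\}$ is a neutral rule. So by Theorem 1(a), the verdict errs with probability at most $2m^{-2}$.

Suppose instead that $r=1000\kappa/q$, so that $n'\ge16r$. By (14), the probability that some admissible $U'\subseteq U$ has $X_i(U')\le0$ for every junior is at most
$$\sum_{j\ge1}m^je^{-\lambda'j/8}+2^re^{-n'/8}\le2m^{-2}.$$
Outside this event, some junior votes for $a$ at termination, so the verdict is $a$. In both cases the error is at most $3m^{-2}\le1/m$.

**Lower bounds.** Let $\Delta=1$, and fix one $a$-item $e$. If nobody draws $e$, the two sides are symmetric and full pooling has accuracy $1/2$. Its error is therefore at least $\frac12(1-q)^n\ge\frac12e^{-2\lambda}$. This gives the first bound.

For voting, an agent who lacks $e$ has a symmetric surplus. An agent who holds $e$ has surplus $1+X'$, where $X'$ is the symmetric surplus of their other $k-1$ items. Hence
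$$p_a-p_b=q\,P(X'\in\{0,1\})=O(\sqrt k/m).$$
The proof of (14) gives $p_a\ge1/4$. So the squared Hellinger distance between the laws of one vote under $P$ and $P'$ is $O(k/m^2)$. For $n$ independent votes, the total variation distance is then $O(\sqrt{nk}/m)$. Accuracy $2/3$ requires this distance to be at least $1/3$. ∎

### Biased sampling

*Proof (Proposition 2).* Fix an admissible set $U$, as defined in the previous proof. Form a $k$-set by taking first the $a$-items in $U$, then items outside $U$, and last the $b$-items in $U$, stopping after $k$ items. This set has a positive surplus within $U$. The probability that no agent draws it is at most $(1-p_{\min})^n$.

There are at most $2^m$ admissible sets. So, with the stated probability, every admissible $U$ has an agent with $X_i(U)>0$. This applies in particular to the undisclosed pool at termination. Some agent then votes for $a$, and the verdict is $a$. ∎
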